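\documentclass[11pt]{article}
\usepackage[margin=1in]{geometry}
\usepackage{amsmath,amssymb,amsthm,booktabs,algorithm}
\usepackage[noend]{algpseudocode}
\usepackage[colorlinks]{hyperref}

\newtheorem{theorem}{Theorem}[section]
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{fact}[theorem]{Fact}
\theoremstyle{definition}
\newtheorem{definition}[theorem]{Definition}

\newcommand{\E}{\mathbb{E}}
\newcommand{\RR}{\mathbb{R}}
\newcommand{\Bc}{\mathcal{B}}
\newcommand{\Nc}{\mathcal{N}}
\newcommand{\ip}[2]{\langle #1,#2\rangle}
\newcommand{\sign}{\operatorname{sign}}
\algrenewcommand\algorithmicrequire{\textbf{Input:}}

\title{Debiased QJL: Fixed-Length Key Quantization with Zero Attention Bias,
and a Sharp Threshold at $\pi/2$}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
The QJL transform stores each key of a KV cache in a fixed number of bits, independent of the embedding dimension $d$, and estimates query--key inner products without bias. The model, however, uses the softmax of these estimates, which is biased. We determine how many bits a fixed-length key quantizer needs to reduce the bias of the attention scores to any $\delta\ge0$, up to factors that depend only on the norm bound $r$ of the embeddings. The answer has a sharp threshold at $r^2=\pi/2$. If one sketch is applied to all $n$ keys, as in QJL, zero bias costs $\Theta(\log n)$ bits per key below the threshold, $\Theta(\log n+\log d)$ at it, and $\Theta(\log n+d)$ above it. If the sketch may depend on the position of the token, the three costs are $\Theta(1)$, $\Theta(1+(\log d)/n)$ and $\Theta(1+d/n)$. Our decoders always return a probability vector. With $O(\varepsilon^{-2}\log n)$ further bits they also achieve the $1\pm\varepsilon$ distortion of QJL.
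\end{abstract}

\section{Introduction}

An autoregressive transformer keeps the key and value embeddings of all past tokens in its KV cache. For long contexts this cache dominates memory use, and quantization is a common way to shrink it. Zandieh, Daliri and Han~\cite{qjl} proposed QJL, which stores the norm of each key and the signs of a Gaussian projection of it. They proved that the resulting inner product estimates are unbiased. They also proved that, for embeddings of bounded norm, $O(\varepsilon^{-2}\log n)$ bits per key give all $n$ attention scores within a factor $1\pm\varepsilon$ in every dimension. Unbiased inner products are also a design goal of rotation-based quantizers~\cite{drive,rabitq,turbo} and of fast versions of QJL~\cite{fastqjl}.

Unbiasedness does not survive the softmax, and recent work has drawn attention to the resulting systematic error~\cite{dalberto,jensen}. Tuncer, Becker and Pfeil~\cite{jensen} show that it harms generation. They give a correction which, under a model of the rounding noise, makes each \emph{unnormalized} weight unbiased. The division by the sum of the weights remains biased. The Bernoulli race of Dughmi et al.~\cite{race} does sample exactly from a softmax given unbiased samples of the logits. It consumes an unbounded number of samples, which a fixed-length cache cannot supply. Lower bounds for inner product sketches~\cite{ak} and for attention~\cite{ho,streaming} concern approximation error, and do not address the cost of removing bias.

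This leaves a question about the two guarantees of QJL taken together. \emph{Can the attention scores themselves be unbiased, with a fixed number of bits per key that does not depend on the dimension?} We show that they can exactly when $r^2<\pi/2$, and we find the optimal number of bits in all cases. We are not aware of earlier upper or lower bounds for this fixed-length problem.

\subsection{Overview of Contributions}

Suppose queries and keys have norm at most $r$. Call a sketch \emph{shared} if the same random function encodes every key, as in QJL. Table~\ref{tab} gives the optimal cost of zero bias. The upper bounds are Theorems~\ref{thm:general} and~\ref{thm:shared}, and the matching lower bounds are Theorem~\ref{thm:lower}.

\begin{table}[h]
\centering
\begin{tabular}{lccc}
\toprule
Sketch & $r^2<\pi/2$ & $r^2=\pi/2$ & $r^2>\pi/2$\\
\midrule
Shared & $\Theta(\log n)$ & $\Theta(\log n+\log d)$ & $\Theta(\log n+d)$\\
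Position-dependent & $\Theta(1)$ & $\Theta(1+(\log d)/n)$ & $\Theta(1+d/n)$\\
\bottomrule
\end{tabular}
\caption{Bits per key for exactly unbiased attention scores, for fixed $r$. For bias at most $\delta$, put $K=\log(4/\delta)$, and replace $d$ by $\min(d,K)$ and $\log n$ by $\log\min(n,K)$.}
\label{tab}
\end{table}

Accuracy costs only an additive $O(\varepsilon^{-2}\log n)$ bits (Lemma~\ref{lem:distortion}). Below the threshold, a shared sketch therefore achieves zero bias within a constant factor of the budget of QJL. A position-dependent sketch does so for every fixed $r$ once $n\ge d$. Above the threshold and in large dimension, the least bias attainable with $m$ bits is $2^{-\Theta(m)}$ for shared sketches and $2^{-\Theta(nm)}$ in general, once $m$ exceeds a constant. The bias of QJL itself is $\Omega(1/m)$.

The threshold comes from complex zeros of the softmax denominator. For two opposite keys the scores differ by $\tanh(r^2x)$, where $x$ is a cosine. This function has a pole in the closed unit disc exactly when $r^2\ge\pi/2$. We turn this pole into an explicit bound: at even context lengths, a cache with zero bias must then hold at least
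\[
(d-4)\log_2\Big(\frac{r^2}{\pi}+\frac{\pi}{4r^2}\Big)+\log_2 d-9
\]
bits in total, even if the keys are encoded jointly.

Our quantizers simulate a race between exponential clocks for a bounded time. A small probability mass is left over, on which no clock has rung. We distribute this mass using a signed estimator. That estimator may be very large, but the leftover mass is always small enough to keep the scores nonnegative.

Several ingredients are known. Our one-bit estimator is Krivine's rounding~\cite{krivine}; Regev and Toner~\cite{rt} used related ideas to simulate quantum correlations exactly with two bits. Sampling a term of a power series appears in random Maclaurin features~\cite{kk}. Our rounds are truncated versions of the Bernoulli race~\cite{race}, and our extrapolation is a generalized jackknife~\cite{jh}. Lemma~\ref{lem:wiener} is a stability estimate of the kind proved by Thom\'ee~\cite{thomee}. Bounding communication by a nuclear norm is standard~\cite{ls}. Stefanski~\cite{stefanski} showed that complex poles obstruct unbiased estimation under additive Gaussian noise, whereas our lower bound covers every encoder.

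\section{Preliminaries: Attention Scores from a Quantized Cache}

Fix $r>0$ and $d\ge2$, and put $\beta=r^2$. Queries and keys lie in the ball $\Bc=\{u\in\RR^d:\|u\|_2\le r\}$. Keys have rational coordinates, as floating-point vectors do, but no bound depends on their precision. For a query $q$ and keys $k_1,\dots,k_n$, the weights and the attention scores are
\[
w_i=e^{\ip{q}{k_i}},\qquad Z=\sum_{i\in[n]}w_i,\qquad \bar w=Z/n,\qquad p(i)=w_i/Z .
\]
Note that $e^{-2\beta}\le n\,p(i)\le e^{2\beta}$. The positive constants $c,C$, and those hidden in asymptotic notation, depend only on $r$. The values of $c$ and $C$ may change from line to line.

\begin{definition}[Quantizer and bias]
Fix a prompt length $n_0\ge2$ and an integer $m\ge1$. An \emph{$m$-bit sketch} consists of a random seed, independent of the data, that determines maps $E_1,E_2,\dots$ from keys to $\{0,1\}^m$. The cache stores $E_i(k_i)$ at position $i$. The sketch is \emph{shared} if $E_1=E_2=\cdots$ for every seed.

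A \emph{quantizer} is a sketch together with a decoder, which maps the seed, the query and the cache to a probability vector $\tilde p\in\RR^n$. Its \emph{bias} is the supremum of $\|\E\tilde p-p\|_1$ over all queries, keys and context lengths $n_0\le n\le2n_0$.
\end{definition}

As in~\cite{qjl}, the seed is not charged to the cache. Our encoders depend on $n_0$ and not on $n$. Since $n=\Theta(n_0)$, we write $n$ in asymptotic bounds. For a target bias $\delta\in[0,1/2]$ we put $K=\log(4/\delta)$, with $K=\infty$ when $\delta=0$. We also put
\[
\Lambda(D)=\begin{cases}1&\text{if }\beta<\pi/2,\\ \log D&\text{if }\beta=\pi/2,\\ D&\text{if }\beta>\pi/2.\end{cases}
\]

To see that QJL is biased, let half of the keys equal $q\ne0$ and the other half equal $-q$. With $m$ sign bits, its estimate of the difference between the attention on the two halves is $\tanh(\|q\|_2^2X)$. Here $X$ is an average of $m$ independent copies of $\sqrt{\pi/2}\,|N(0,1)|$. It has mean $1$ and variance $(\pi/2-1)/m$. Since $\tanh''<0$ on $(0,\infty)$, a Taylor expansion gives a bias of order $1/m$.

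\section{Debiased Key Cache Quantization}

Our basic operation stores one QJL bit of a feature vector of the key. The following quantity measures what such a bit can estimate.

\begin{definition}[Factorization norm]
For a real function $F(q,k)$ we write $\gamma(F)\le g$ if $F(q,k)=\ip{u(q)}{v(k)}$ for maps $u,v$ into $\ell_2$ with $\sup\|u\|\cdot\sup\|v\|\le g$.
\end{definition}

Direct sums show that $\gamma$ is countably subadditive, and tensor products show that it is submultiplicative. For a function of $q$ alone or of $k$ alone, $\gamma$ is at most the supremum norm. Also $\gamma(\ip qk)\le\beta$, and hence $\gamma(e^{\ip qk})\le e^\beta$.

\begin{fact}[Krivine's rounding~\cite{krivine}]\label{fact:coin}
If $\gamma(F)\le g$, then one stored bit of $k$ lets the decoder compute, for each $q$, a random variable $Y\in\{\pm2g\}$ with $\E Y=F(q,k)$. We call $Y$ a \emph{coin} for $F$.
\end{fact}
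\begin{proof}
We have $\gamma(\sin(\pi F/4g))\le\sinh(\pi/4)<1$. After padding with two orthogonal coordinates, there are unit vectors with $\ip{u(q)}{v(k)}=\sin(\pi F/4g)$. Let $s$ be a sequence of independent standard Gaussians. Store $\sign\ip s{v(k)}$ and put $Y=2g\sign\ip s{u(q)}\sign\ip s{v(k)}$. The product of the signs has mean $\frac2\pi\arcsin\ip{u(q)}{v(k)}=F/2g$.
\end{proof}

Different coins use independent randomness unless stated otherwise. We first use coins to simulate, for a short time, an exponential clock of rate $w=e^{\ip qk}$. Fix
\[
c_1=e^{-4\beta}/4,\qquad c_2=8e^{2\beta},\qquad t_0=1/c_2,\qquad a=c_1/c_2 .
\]

\begin{lemma}[Positive weights and clocks]\label{lem:clock}
From $O(1)$ stored bits of $k$, the decoder can compute a number $W\in[c_1,c_2]$ with $\E W=w$, and a function $f:[0,t_0]\to[c_1,c_2]$ with $\E f(t)=we^{-tw}$. Consequently the \emph{clock} $S(t)=1-\int_0^tf$ satisfies
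\[
\E S(t)=e^{-tw},\qquad 0\le1-c_2t\le S(t)\le e^{-c_1t}\qquad(0\le t\le t_0).
\]
\end{lemma}
\begin{proof}
Let $x=\ip qk$, and let $X_1,\dots,X_M\in\{\pm2\beta\}$ be coins for $x$, with $M\ge4\beta$. The product $\prod_j(1+X_j/M)$ lies in $[e^{-4\beta},e^{2\beta}]$ and has mean $(1+x/M)^M$. The difference $e^x-(1+x/M)^M$ has nonnegative Taylor coefficients, so its factorization norm is at most $e^\beta-(1+\beta/M)^M$. Choose $M=O(1)$ so that this is at most $c_1$. Adding a coin for the difference to the product gives $W\in[2c_1,2e^{2\beta}]$ with mean $w$.

Next let the seed draw $J\ge1$ with $\Pr[J=j]=2^{-j}$, and let $Y\in\{\pm2e^{\beta J}\}$ be a coin for $w^J$. Put
\[
f(t)=W\cdot\big(1+(-2t)^JY/J!\big).
\]
The second factor has mean $\sum_{j\ge0}(-tw)^j/j!=e^{-tw}$. It lies in $[1/2,3/2]$ because $2te^\beta\le1/4$.
\end{proof}

\begin{definition}[Rounds and normalizer sketches]
A \emph{round with leftover $\theta$} is a random pair $(A,B)\in\RR^n\times\RR$, computed by the decoder, such that $\E A=(1-\E B)\,p$ and, always,
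\[
\sum_iA(i)+B=1,\qquad \frac an\le A(i)\le\frac2{an},\qquad 0\le B\le\theta .
\]
A \emph{normalizer sketch with range $\Gamma$ and error $\delta/2$} is a sketch from which the decoder computes a number $R$ with $|R|\le\Gamma$ and $|\bar w\,\E R-1|\le\delta/2$.
\end{definition}

\begin{lemma}[Rounds cost $O(1)$ bits]\label{lem:round}
With $O(1)$ bits per key, a shared sketch gives a round with leftover $e^{-a}$, and a position-dependent sketch gives a round with leftover $e^{-an_0}$.
\end{lemma}
\begin{proof}
For the shared round, apply Lemma~\ref{lem:clock} to all keys with the same seed. Put $A(i)=W_i/(c_2n)$ and $B=1-\sum_iA(i)$. Then $0\le B\le1-a$, and $\E A$ is proportional to $p$.

For the other round, give each position an independent clock and put
\[
A(i)=\int_0^{t_0}f_i(t)\prod_{j\ne i}S_j(t)\,dt,\qquad B=\prod_jS_j(t_0)\le e^{-an}.
\]
Differentiating $\prod_jS_j$ gives $\sum_iA(i)+B=1$. Independence gives $\E B=e^{-t_0Z}$ and $\E A(i)=\int_0^{t_0}w_ie^{-tZ}dt=(1-\E B)\,p(i)$. Finally,
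\[
\frac an=c_1\int_0^{t_0}(1-c_2t)^{n-1}dt\le A(i)\le c_2\int_0^\infty e^{-c_1(n-1)t}dt\le\frac2{an}.\qedhere
\]
\end{proof}

Algorithm~\ref{alg} combines $T$ rounds with a normalizer sketch. Its sketch is shared if all of its components are shared.

\begin{algorithm}[t]
\caption{Debiased Key Cache Quantizer}\label{alg}
\begin{algorithmic}[1]
\Require Stream of keys $k_1,k_2,\dots$, an integer $T\ge1$, and a normalizer sketch
\State Draw independent seeds for $T$ rounds, for the normalizer sketch, and for one shared copy of the weight estimator $W$ of Lemma~\ref{lem:clock}
\State When $k_i$ arrives, store its codes under these $T+2$ sketches
\Procedure{EstimateScores}{$q$}
\State Compute $(A_1,B_1),\dots,(A_T,B_T)$, the estimate $R$, and $W_1,\dots,W_n$
\State $H(i)\gets\frac1n\big(1+R\cdot(W_i-\frac1n\sum_jW_j)\big)$ for every $i\in[n]$
\State \Return $\tilde p=\sum_{s=1}^TB_1\cdots B_{s-1}A_s+B_1\cdots B_T\,H$
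\EndProcedure
\end{algorithmic}
\end{algorithm}

\begin{lemma}[Bias of the scores]\label{lem:bias}
Suppose the rounds have leftover $\theta$. Algorithm~\ref{alg} always returns a probability vector, and has bias at most $\delta$, in each of the following cases.
\begin{enumerate}
\item[(a)] The normalizer sketch has range $\Gamma$ and error $\delta/2$, and $\theta^T(1+c_2\Gamma)\le a$.
\item[(b)] We set $R=0$, and $2\theta^T\le\delta$.
\end{enumerate}
\end{lemma}
\begin{proof}
The entries of $H$ sum to $1$, so those of $\tilde p$ do too, by telescoping. In case (b) all terms are nonnegative. In case (a) we have $|H(i)|\le(1+c_2\Gamma)/n$, so $\tilde p(i)\ge A_1(i)-\theta^T|H(i)|\ge0$. Telescoping again gives
\begin{equation}\label{eq:telescope}
\tilde p-p=\sum_{s=1}^TB_1\cdots B_{s-1}\big(A_s-(1-B_s)p\big)+B_1\cdots B_T\,(H-p).
\end{equation}
Each term of the sum has mean zero. If $u$ is the uniform probability vector, then $\E H=u+\bar w\,\E R\cdot(p-u)$. Therefore
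\[
\E\tilde p-p=\Big(\prod_s\E B_s\Big)(\bar w\,\E R-1)(p-u).
\]
Both claims follow from $\|p-u\|_1\le2$.
\end{proof}

The same identity shows that the distortion guarantee of QJL can be added at no cost in bias.

\begin{lemma}[Distortion of the scores]\label{lem:distortion}
Let $\varepsilon\in(0,1)$ and $\theta\le e^{-a}$. In either case of Lemma~\ref{lem:bias}, $O(\varepsilon^{-2}\log n)$ additional bits per key also ensure the following. For any fixed query and keys, with probability at least $1-1/n$,
\[
|\tilde p(i)-p(i)|\le\varepsilon\,p(i)\qquad\text{for all }i\in[n].
\]
A shared sketch remains shared.
\end{lemma}
\begin{proof}
Increase $T$ by $O(\log(2/\varepsilon))$, so that each entry of the last term of \eqref{eq:telescope} is at most $\varepsilon p(i)/2$ in absolute value. Replace round $s$ by the average of $M_s=\lceil M\theta^{s-1}\rceil$ independent copies. An average of rounds is a round, so Lemma~\ref{lem:bias} still applies. The total number of copies is at most $T+M/(1-\theta)$.

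Reveal the copies in order. Coordinate $i$ of the sum in \eqref{eq:telescope} is then a martingale, and its increments in round $s$ are at most $C\theta^{s-1}/(nM_s)$ in absolute value. The squares of these bounds sum to at most $C/(n^2M)$. Since $p(i)\ge e^{-2\beta}/n$, Azuma's inequality and a union bound finish the proof with $M=O(\varepsilon^{-2}\log n)$.
\end{proof}

\subsection{Estimating the Normalizer}

It remains to build normalizer sketches. We start from the identity
\begin{equation}\label{eq:laplace}
\frac1{\bar w}=n\int_0^\infty\prod_{j\in[n]}G_t(q,k_j)\,dt,\qquad G_t(q,k):=\exp\big(-te^{\ip qk}\big).
\end{equation}
The number $\pi/2$ enters because $e^z$ has positive real part when $|\operatorname{Im}z|<\pi/2$.

\begin{lemma}[Local expansion]\label{lem:local}
Let $t\ge0$, $y\in[-\beta,\beta]$, $0<\eta<\pi/2$ and $\rho=\pi/2-\eta$. Write $\exp(-te^{y+z})=\sum_{j\ge0}\alpha_j(t,y)z^j$. Then
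\[
|\alpha_j(t,y)|\,\rho^j\le e^{-c\eta t}(1-\eta/\pi)^j .
\]
\end{lemma}
\begin{proof}
On the circle $|z|=(\pi-\eta)/2$ we have $\operatorname{Re}e^{y+z}\ge e^{-\beta-\pi/2}\sin(\eta/2)\ge c\eta$. Apply Cauchy's estimate and use $2\rho/(\pi-\eta)\le1-\eta/\pi$.
\end{proof}

\begin{fact}[Covering]\label{fact:net}
There are a finite set $\Nc\subset\Bc$, a map $u\mapsto u^\circ$ from $\Bc$ to $\Nc$, and a number $\eta$ such that $r\|u-u^\circ\|_2\le\pi/2-\eta$ for all $u\in\Bc$, with the following parameters.
\begin{itemize}
\item If $\beta<\pi/2$, then $|\Nc|=1$ and $\eta=\pi/2-\beta$.
\item If $\beta=\pi/2$, then $|\Nc|=2d$ and $\eta=\pi/(4d)$.
\item If $\beta>\pi/2$, then $|\Nc|\le(1+2\beta)^d$ and $\eta=1/2$.
\end{itemize}
\end{fact}
\begin{proof}
In the first case take $\Nc=\{0\}$. In the third take a maximal $1/r$-separated set and compare volumes. In the second take $\Nc=\{\pm re_i/\sqrt d\}$, and choose $u^\circ$ by the coordinate of $u$ of largest magnitude and its sign. If $\|u\|_2=sr$, then $\|u-u^\circ\|_2^2/r^2\le s^2-2s/d+1/d\le1-1/d$, by convexity in $s\in[0,1]$.
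\end{proof}

At the threshold we need one more estimate, which is uniform in both $t$ and $d$.

\begin{lemma}[The critical case]\label{lem:wiener}
If $\beta=\pi/2$, then $\gamma(G_t)\le C$ for all $t\ge0$.
\end{lemma}
\begin{proof}
Let $g_j$ be the Taylor coefficients of $\exp(-te^{\pi z/2})$, so that $\gamma(G_t)\le\sum_j|g_j|$. For $t\le1$ this sum is at most $\exp(e^{\pi/2})$. Suppose $t\ge1$, and put $\chi(s,\phi)=\operatorname{Re}\exp(\frac\pi2e^{s+i\phi})$. Then
\[
\chi(0,\phi)=e^{\frac\pi2\cos\phi}\cos\big(\tfrac\pi2\sin\phi\big)\ge e^{-\pi/2}(1-|\sin\phi|)\ge c\cos^2\phi .
\]
Also $\partial_s\chi(0,\pm\pi/2)=-\pi/2$, so smoothness gives $|\partial_s\chi(0,\phi)+\pi/2|\le C|\cos\phi|$. Taylor's theorem and the AM--GM inequality now give
\[
\chi(s,\phi)\ge c\cos^2\phi-\tfrac\pi2s-Cs^2\qquad(|s|\le1).
\]
By Cauchy's formula on the circle $|z|=e^s$,
\[
|g_j|\le\frac{e^{-sj}}{2\pi}\int_0^{2\pi}e^{-t\chi(s,\phi)}d\phi\le\frac C{\sqrt t}\exp\big(-s(j-\tfrac\pi2t)+Cts^2\big).
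\]
Choosing $s=\pm t^{-1/2}$ yields $|g_j|\le Ct^{-1/2}\exp(-|j-\pi t/2|/\sqrt t)$. The sum of these bounds over $j$ is $O(1)$.
\end{proof}

\subsection{Key Cache Quantization with Position-Dependent Sketches}

Here the seed makes a single guess about the future query, and all keys use that guess. The dimension is therefore paid for once per cache.

\begin{theorem}[Position-dependent quantizer]\label{thm:general}
For every $\delta\in[0,1/2]$ there is a quantizer with bias at most $\delta$ that uses
\[
O\Big(1+\frac{\Lambda(\min(d,K))}{n}\Big)
\]
bits per key.
\end{theorem}
\begin{proof}
Take $\Nc$ and $\eta$ from Fact~\ref{fact:net}. For $q_0\in\Nc$ put $G_{t,q_0}(q,k)=\mathbf 1[q^\circ=q_0]\,G_t(q,k)$. Apply Lemma~\ref{lem:local} with $y=\ip{q_0}k$ and $z=\ip{q-q_0}k$. The coefficients $\alpha_j(t,y)$ do not depend on $q$, and $\gamma(z)\le\rho$ on the set where $q^\circ=q_0$. Hence
\begin{equation}\label{eq:cell}
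\gamma(G_{t,q_0})\le\frac\pi\eta\,e^{-c\eta t}.
\end{equation}
Let the seed draw one number $t\ge0$, with density $(1+t)^{-2}$.

Suppose first that $\beta\ne\pi/2$, so that $\eta$ is a constant. Let the seed also draw a uniform $q_0\in\Nc$. Position $j$ stores an independent coin $Y_j$ for $G_{t,q_0}$. Put
\[
R=n\,|\Nc|\,(1+t)^2\prod_jY_j .
\]
By \eqref{eq:laplace} we have $\E R=1/\bar w$, and by \eqref{eq:cell} we have $|R|\le C^n|\Nc|$. Use rounds with leftover $e^{-an_0}$. Lemma~\ref{lem:bias}(a) gives zero bias with $T=O(1+\Lambda(d)/n)$. If $\beta>\pi/2$ and $K<d$, use Lemma~\ref{lem:bias}(b) instead, with $T=O(1+K/n)$.

Now let $\beta=\pi/2$. Summing \eqref{eq:cell} over $q_0$, and using Lemma~\ref{lem:wiener}, gives
\[
\gamma(G_t)\le\gamma_t:=C\min\big(1,\;d^2e^{-ct/d}\big).
\]
Position $j$ stores an independent coin $Y_j$ for $G_t$, and we put $R=n(1+t)^2\prod_jY_j$. Again $\E R=1/\bar w$. Since $n\ge2$,
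\[
|R|\le C^n\big((1+t)\gamma_t\big)^2\le C^nd^6 .
\]
If $K<d$, replace $R$ by $0$ whenever $t>e^\beta K$. Then $|R|\le C^nK^2$ and $|\bar w\,\E R-1|=\exp(-Ze^\beta K)\le\delta/2$. In both cases Lemma~\ref{lem:bias}(a) applies with $T=O(1+\log\min(d,K)/n)$.
\end{proof}

\subsection{Key Cache Quantization with a Shared Sketch}

A shared sketch gives equal keys equal codes, so it cannot supply an independent coin for every position. We hash each key to one of $N$ independent sketches. The decoder cannot detect hash collisions, but their effect on the mean is a polynomial in $1/N$, and extrapolation removes it exactly.

\begin{fact}[Extrapolation]\label{fact:extra}
For each integer $D\ge1$ there are reals $\lambda_N$, indexed by $4D^2\le N\le16D^4$, such that $\sum_N|\lambda_N|\le2$ and $P(0)=\sum_N\lambda_NP(1/N)$ for every polynomial $P$ of degree at most $D$.
\end{fact}
\begin{proof}
Put $\xi=1/(4D^2)$ and let $\|\cdot\|$ be the supremum norm on $[0,\xi]$. Every point of this interval is within $\xi^2$ of a node $1/N$. Markov's inequality for polynomials~\cite{dl} states that $\|P'\|\le2D^2\|P\|/\xi$. Hence $\|P\|\le\max_N|P(1/N)|+\|P\|/2$, and so $|P(0)|\le2\max_N|P(1/N)|$. The Hahn--Banach theorem gives the weights.
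\end{proof}

To \emph{extrapolate} a family of estimators $R_N$, let the seed draw $N$ with probability $|\lambda_N|/\|\lambda\|_1$, and output $\|\lambda\|_1\sign(\lambda_N)R_N$. The mean is $\sum_N\lambda_N\E R_N$, and the range at most doubles.

\begin{lemma}[Shared normalizer sketch]\label{lem:sharednorm}
Let $\Nc$ and $\eta$ be as in Fact~\ref{fact:net}, and let $n_1\ge2$. There is a shared sketch with $O(\log n_1+\log(2|\Nc|/\eta))$ bits per key that gives, for every list of at most $n_1$ keys, an estimator $R$ with $\E R=1/\bar w$ and $|R|\le Cn_1$. If queries are restricted to $r\|q\|_2\le\pi/2-\eta$ for some $\eta\in(0,\pi/2)$, the same holds with this $\eta$ and $\Nc=\{0\}$.
\end{lemma}
\begin{proof}
We first construct, from one code of a key, a random function $\hat G$ on $[0,\infty)$ with
\begin{equation}\label{eq:universal}
\E\hat G(t)=e^{-tw},\qquad|\hat G(t)|\le1,\qquad\int_0^\infty|\hat G(t)|\,dt\le C .
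\end{equation}
Store $k^\circ$, so that the decoder knows $y=\ip q{k^\circ}$. In both settings of the lemma, $z=\ip q{k-k^\circ}$ satisfies $\gamma(z)\le\rho=\pi/2-\eta$. Let the seed draw $J\ge0$ with probabilities $\nu_j=\frac\eta\pi(1-\frac\eta\pi)^j$, and store a coin $Y\in\{\pm2\rho^J\}$ for $z^J$. By Lemma~\ref{lem:local}, the function $U(t)=\alpha_J(t,y)Y/\nu_J$ has mean $e^{-tw}$ and satisfies $|U(t)|\le\frac{2\pi}\eta e^{-c\eta t}$.

Also store $L$ independent clocks of the key. Choose $L=O(\log(2/\eta))$ so that $t_1=Lt_0$ satisfies $e^{-c_1t_1}\le\eta^2/(4\pi)$. Define
\[
\hat G(t)=\prod_{l=1}^LS_l(t/L)\quad(t\le t_1),\qquad\quad \hat G(t)=\hat G(t_1)\,U(t-t_1)\quad(t>t_1).
\]
The mean is $e^{-tw}$ by independence. Moreover $|\hat G(t)|\le e^{-c_1t}$ in the first range, and $|\hat G(t)|\le\frac\eta2e^{-c\eta(t-t_1)}$ in the second. This proves \eqref{eq:universal}.

Now fix $N$. Let the seed contain $N$ independent copies of this sketch, and independent uniform labels $h(k)\in[N]$ for the countably many possible keys. A key $k$ is stored as its label together with its code under copy $h(k)$. This sketch is shared. The decoder groups the $n\le n_1$ positions by label. For a group $g$, let $\mu_g$ be its size, let $i(g)$ be its first position, and let $\hat G_g$ be the function decoded from that position. Put
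\[
R_N=n\int_0^\infty\prod_g\hat G_g(\mu_gt)\,dt .
\]
By \eqref{eq:universal}, $|R_N|\le Cn$. Different groups use different copies, so
\[
\E[R_N\mid h]=\frac n{\sum_g\mu_gw_{i(g)}} .
\]
This depends only on the partition that $h$ induces on the distinct keys of the list. It equals $1/\bar w$ when all blocks are singletons. If there are $v$ distinct keys, a given partition into $u$ blocks has probability $N^{-(v-u)}\prod_{j=1}^{u-1}(1-j/N)$. This is a polynomial in $1/N$ of degree less than $n_1$, and its value at $0$ is $\mathbf 1[u=v]$. Hence $\E R_N=P(1/N)$ for a polynomial $P$ of degree less than $n_1$ with $P(0)=1/\bar w$. Extrapolate with $D=n_1$. Since $N\le16n_1^4$, a label takes $O(\log n_1)$ bits.
\end{proof}

\begin{theorem}[Shared quantizer]\label{thm:shared}
For every $\delta\in[0,1/2]$ there is a quantizer with a shared sketch and bias at most $\delta$ that uses
\[
O\big(\log\min(n,K)+\Lambda(\min(d,K))\big)
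\]
bits per key.
\end{theorem}
\begin{proof}
We use shared rounds and give three quantizers.

(i) Lemmas~\ref{lem:sharednorm} and~\ref{lem:bias}(a), with $n_1=2n_0$, give zero bias with $O(\log n+\Lambda(d))$ bits.

(ii) If $\delta>0$, Lemma~\ref{lem:bias}(b) gives bias at most $\delta$ with $O(K)$ bits.

(iii) If $\delta>0$, we claim that $O(\log K)$ bits suffice when $\beta\le\pi/2$, and $O(\log K+d)$ bits otherwise. For an integer $s$, let the decoder sample independent uniform positions $i_1,\dots,i_s$, and put
\[
x_l=(1-1/s)\ip q{k_{i_l}},\qquad\bar w_s=\frac1s\sum_{l=1}^se^{x_l}.
\]
Let $\delta'$ be a small constant multiple of $\delta$. Truncating the exponential and geometric series gives polynomials $P_1,P_2$ of degree $O(K)$ with $|P_1(x)-e^x|\le\delta'$ on $[-\beta,\beta]$ and $|P_2(y)-1/y|\le\delta'$ on $[e^{-\beta}/2,2e^\beta]$. Then $\E[1/\bar w_s]$ is within $C\delta'$ of
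\[
Q(1/s):=\E\,P_2\Big(\frac1s\sum_lP_1(x_l)\Big).
\]
Expand each power of the average according to which sample indices $l$ coincide. The same partition probabilities as above show that $Q$ is a polynomial in $1/s$ of degree $O(K^2)$, with
\[
Q(0)=P_2\Big(\frac1n\sum_iP_1(\ip q{k_i})\Big).
\]
This value is within $C\delta'$ of $1/\bar w$.

Extrapolating in $s$ uses only $s\le n_1$, for some $n_1=O(K^8)$. For each such $s$, apply the estimator of Lemma~\ref{lem:sharednorm} to the sampled list and the query $(1-1/s)q$. This is possible because the sketch is shared, and its conditional mean is $1/\bar w_s$. We obtain a normalizer sketch with range $O(K^8)$ and error $C\delta'\le\delta/2$. When $\beta=\pi/2$, the shortened queries allow $\Nc=\{0\}$ and $\eta=\pi/(2n_1)$. Lemma~\ref{lem:bias}(a) proves the claim.

Use (i) if $n\le K$ and either $d\le K$ or $\beta<\pi/2$. Use (ii) if $\beta>\pi/2$ and $K<d$. Use (iii) in the remaining cases.
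\end{proof}

\subsection{Value Cache Quantization}

Quantize the values $v_i$ to $\tilde v_i$ by any unbiased method with independent randomness, such as stochastic rounding. If the key quantizer has zero bias, then $\E\sum_i\tilde p(i)\tilde v_i=\sum_ip(i)v_i$. Thus the whole attention output is unbiased.

\section{Lower Bounds}

We prove one bound that depends on the dimension, and a second that is specific to shared sketches. Each uses only a single scalar attention output with values in $\{0,\pm1\}$.

\subsection{The Threshold at $\pi/2$}

We use the following standard facts about spherical harmonics~\cite{ah}. Let $d\ge4$ and $\lambda=(d-2)/2$. Let $x,y$ be independent uniform points of the unit sphere in $\RR^d$, and put $\xi=\ip xy$. Let $P_\ell$ be the orthogonal polynomials for the law of $\xi$, normalized by $P_\ell(1)=1$. Their leading coefficients are positive, their zeros are real and symmetric about $0$, and
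\begin{equation}\label{eq:recurrence}
(2\ell+2\lambda)\,\xi P_\ell=(\ell+2\lambda)P_{\ell+1}+\ell P_{\ell-1}.
\end{equation}
The harmonics of degree $\ell$ form a space of dimension $N_\ell\le\binom{\ell+d-1}{\ell}$. The orthogonal projection onto this space has kernel $N_\ell P_\ell(\ip xy)$, and $\E P_\ell(\xi)^2=1/N_\ell$.

For $b\ge\pi/2$ write
\[
\tanh(b\xi)=\sum_{\ell\ge0}a_\ell P_\ell(\xi),\qquad\kappa(b)=\frac b\pi+\frac\pi{4b}.
\]
Note that $\kappa(\pi/2)=1$, and $\kappa(b)>1$ for $b>\pi/2$.

\begin{lemma}[Harmonic coefficients of $\tanh$]\label{lem:tanh}
For $d\ge4$ and $b\ge\pi/2$,
\[
\sum_\ell|a_\ell|\ge\frac{\sqrt d}{17}\,\kappa(b)^{(d-4)/2}.
\]
Moreover, there is an $L$ with $\sum_{\ell>L}|a_\ell|\le1$ and $\sum_{\ell\le L}N_\ell\le e^{C_bd}$, where $C_b$ depends only on $b$.
\end{lemma}
\begin{proof}
We begin with the second claim. By Bernstein's theorem~\cite{dl}, a function analytic near $[-1,1]$ is uniformly within $O(\varrho^{-\ell})$ of a polynomial of degree less than $\ell$, for some $\varrho>1$. Hence $|a_\ell|\le C_b\sqrt{N_\ell}\,\varrho^{-\ell}$, where $\varrho$ depends only on $b$. The binomial series gives $N_\ell\le\varrho^\ell(1-1/\varrho)^{-d}$. A sufficiently large multiple $L$ of $d$ therefore works.

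For the first claim, let $\tau>0$ and expand
\[
h(\xi):=\frac1{\tau-i\xi}=\sum_\ell i^\ell h_\ell(\tau)P_\ell(\xi).
\]
As above, the coefficients decay geometrically. They are also positive. Indeed, $(P_\ell(\xi)-P_\ell(-i\tau))h(\xi)$ is a polynomial of degree less than $\ell$, so orthogonality and symmetry give
\[
P_\ell(-i\tau)\,\E[P_\ell h]=\E[P_\ell^2h]=\tau\,\E\Big[\frac{P_\ell(\xi)^2}{\tau^2+\xi^2}\Big]>0 .
\]
By the location of the zeros, $P_\ell(-i\tau)$ is a positive multiple of $(-i)^\ell$. Thus $h_\ell(\tau)>0$.

Now set $\tau=\pi/(2b)\le1$, so that $\kappa(b)=(1+\tau^2)/(2\tau)$. The partial fraction expansion of $\tanh$ reads
\[
\tanh(b\xi)=\frac2b\sum_{j=1,3,5,\dots}\operatorname{Im}\frac1{j\tau-i\xi},
\]
uniformly on $[-1,1]$. For odd $\ell$, every term contributes to $a_\ell$ with the same sign. Keeping only $j=1$ gives
\begin{equation}\label{eq:odd}
\sum_\ell|a_\ell|\ge\frac2b\,\Sigma,\qquad\Sigma:=\sum_{\ell\text{ odd}}h_\ell(\tau).
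\end{equation}

Put $\varphi_\ell=h_\ell(\tau)/(2\ell+2\lambda)$, $\varphi_{-1}=0$ and $\Phi(z)=\sum_\ell\varphi_\ell z^\ell$. Comparing coefficients in $(\tau-i\xi)h=1$, using \eqref{eq:recurrence}, gives
\begin{equation}\label{eq:coef}
\tau(2\ell+2\lambda)\varphi_\ell=(\ell-1+2\lambda)\varphi_{\ell-1}-(\ell+1)\varphi_{\ell+1}+\mathbf 1[\ell=0].
\end{equation}
Summing over odd $\ell$ yields $\tau\Sigma=2\lambda\sum_{\ell\text{ even}}\varphi_\ell$. Also $\Sigma\ge2\lambda\sum_{\ell\text{ odd}}\varphi_\ell$. Since $\tau\le1$, it follows that $\Sigma\ge\lambda\Phi(1)$.

Next multiply \eqref{eq:coef} by $z^\ell$ and sum over $\ell$. With $\psi(z)=1+2\tau z-z^2$, the result is $\psi\Phi'+\lambda\psi'\Phi=1$. Thus $(\psi^\lambda\Phi)'=\psi^{\lambda-1}$ on $[0,1]$. Since $\Phi(0)>0$,
\[
(2\tau)^\lambda\,\Phi(1)\ge\int_0^1\big(1+\tau^2-(z-\tau)^2\big)^{\lambda-1}dz\ge\frac1{2\sqrt\lambda}\cdot\frac34\,(1+\tau^2)^{\lambda-1}.
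\]
For the last step, restrict to a subinterval of $[0,1]$ of length $1/(2\sqrt\lambda)$ with endpoint $\tau$, and use $(1-\frac1{4\lambda})^{\lambda-1}\ge\frac34$. Hence $\Sigma\ge\frac3{16}\sqrt\lambda\,\kappa(b)^\lambda$. Substitute this in \eqref{eq:odd}, and use $b\le\pi\kappa(b)$, $\lambda\ge d/4$ and $3/(16\pi)>1/17$.
\end{proof}

\begin{lemma}[Short messages force small coefficients]\label{lem:rank}
Let $\hat g(x,y)\in[-1,1]$ be a random measurable function of two unit vectors. Suppose that, for each seed, it depends on $y$ only through an $M$-bit function of $y$. If $|\E\hat g(x,y)-\tanh(b\ip xy)|\le\delta$ for all $x,y$, then for every $L$,
\begin{equation}\label{eq:rank}
2^{M/2}\ge\sum_{\ell\le L}|a_\ell|-\delta\Big(\sum_{\ell\le L}N_\ell\Big)^{1/2}.
\end{equation}
\end{lemma}
\begin{proof}
Let $V(x,y)=\sum_{\ell\le L}\sign(a_\ell)N_\ell P_\ell(\ip xy)$. As an integral operator on the sphere, $V$ has operator norm at most $1$. Its $L^2$ norm is at most $(\sum_{\ell\le L}N_\ell)^{1/2}$, and its $L^2$ inner product with $\tanh(b\ip xy)$ is $\sum_{\ell\le L}|a_\ell|$.

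For each seed, the operator with kernel $\hat g$ has rank at most $2^M$ and Hilbert--Schmidt norm at most $1$. Its nuclear norm is therefore at most $2^{M/2}$, and so is its inner product with $V$. Average over the seed, and bound the contribution of the bias by Cauchy--Schwarz.
\end{proof}

\begin{lemma}[Total size of the cache]\label{lem:dimension}
Let $\beta\ge\pi/2$ and let $n$ be even. Consider caches in which the first $n/2$ keys equal some $k$ and the others equal $-k$. Suppose that, for each seed, such a cache is determined by an $M$-bit function of $k$, where $M\ge1$. If $\|\E\tilde p-p\|_1\le\delta$ on these inputs, then $M=\Omega(\Lambda(\min(d,K)))$. If $\delta=0$ and $d\ge4$, then
\[
M\ge(d-4)\log_2\kappa(\beta)+\log_2d-9 .
\]
\end{lemma}
\begin{proof}
For unit vectors $x,y$ take $q=rx$ and $k=ry$. Let $\hat g(x,y)$ be the estimated attention on the first half of the keys minus that on the second half. The true value of this difference is $\tanh(\beta\ip xy)$. To obtain rational keys, round $rx$ and $ry$ to a fine finite set of rational points of $\Bc$. This changes the true value by an arbitrarily small amount, so \eqref{eq:rank} holds with $b=\beta$ for each fixed $L$.

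If $\delta=0$, let $L\to\infty$ and apply Lemma~\ref{lem:tanh}, noting that $17^2<2^9$.

In general, work in a coordinate subspace of dimension $D=\min(d,\lfloor K/C_\beta\rfloor)$. If $D\ge4$, take $L$ from Lemma~\ref{lem:tanh}. Since $\delta=4e^{-K}$, the last term of \eqref{eq:rank} is at most $4$. Therefore
\[
2^{M/2}\ge\frac{\sqrt D}{17}\,\kappa(\beta)^{(D-4)/2}-5 .
\]
This proves the claim once $D$ exceeds a constant. For smaller $D$ it follows from $M\ge1$.
\end{proof}

\subsection{The Price of Sharing the Sketch}

The next bound holds for every $r>0$ and uses only one coordinate. It is stronger than the observation that some two keys must collide, because the colliding pair may vary with the seed. We take a finite difference over all pairs at once.

\begin{lemma}[Shared sketches]\label{lem:sharing}
A quantizer with a shared $m$-bit sketch and bias at most $\delta$ has $m=\Omega(\log\min(n,K))$.
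\end{lemma}
\begin{proof}
Put $n=n_0$, $N=2^m$ and $L=\binom{N+1}2$. If $2L>n$ we are done, so assume $2L\le n$. Take $q=re_1$. Choose $N+1$ rational multiples of $e_1$ in $\Bc$ whose weights $u_0<\dots<u_N$ have gaps at least $c/N$.

Reserve a block of $s=\lfloor n/(2L)\rfloor\ge n/(4L)$ positions for each pair $i<j$ of these keys. Put the zero key in the other $n'\ge n/2$ positions. For $\sigma\in\{0,1\}^L$, fill the block of the pair $i<j$ with key $i$ if $\sigma_{ij}=0$, and with key $j$ otherwise. Let $F(\sigma)$ and $\tilde F(\sigma)$ be the true and the estimated attention on the $n'$ unreserved positions.

For every seed, two of the $N+1$ keys have the same code. Then $\tilde F$ does not depend on the corresponding bit of $\sigma$, so $\sum_\sigma(-1)^{|\sigma|}\tilde F(\sigma)=0$. Taking expectations gives $\sum_\sigma(-1)^{|\sigma|}F(\sigma)\le2^L\delta$. On the other hand, the identity $1/Z=\int_0^\infty e^{-tZ}dt$ and the mean value theorem give
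\begin{align*}
\sum_\sigma(-1)^{|\sigma|}F(\sigma)
&=n'\int_0^\infty e^{-tn'}\prod_{i<j}\big(e^{-tsu_i}-e^{-tsu_j}\big)\,dt\\
&\ge n'\int_0^\infty e^{-tne^\beta}\Big(\frac{cts}N\Big)^Ldt
=\frac{n'\,L!}{(ne^\beta)^{L+1}}\Big(\frac{cs}N\Big)^L .
\end{align*}
Since $L!\ge(L/e)^L$ and $sL\ge n/4$, we conclude that $\delta\ge(c/N)^L$. Hence $K\le CN^3$. Together with $m\ge1$, this proves the lemma.
\end{proof}

\begin{theorem}[Optimality]\label{thm:lower}
Let $\delta\in[0,1/2]$. Every $m$-bit quantizer with bias at most $\delta$ satisfies
\[
m=\Omega\Big(1+\frac{\Lambda(\min(d,K))}n\Big).
\]
If its sketch is shared, then $m=\Omega\big(\log\min(n,K)+\Lambda(\min(d,K))\big)$.
\end{theorem}
\begin{proof}
If $\beta<\pi/2$, use $m\ge1$ and Lemma~\ref{lem:sharing}. Otherwise take the even $n\in\{n_0,n_0+1\}$. Lemma~\ref{lem:dimension} applies with $M=nm$, which gives the first bound. For a shared sketch the cache is determined by the codes of $k$ and $-k$, so it applies with $M=2m$. Combining this with Lemma~\ref{lem:sharing} gives the second bound.
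\end{proof}

\section{Practical Considerations}

\paragraph{Dependence on the norms.}
Our constants grow rapidly with $r$, and some dependence on $r$ is necessary. Suppose $d\ge4$ and $\beta\ge\max(\pi,\log n)$. Take $q=rx$ and $k_1=ry$, and let every other key be $-\log(n-1)\,x/r$. Then $2p(1)-1=\tanh(\beta\ip xy/2)$, and only the code of $k_1$ depends on $y$. Round as in Lemma~\ref{lem:dimension}, and apply Lemmas~\ref{lem:tanh} and~\ref{lem:rank} with $b=\beta/2$. Zero bias then forces
\[
m\ge(d-4)\log_2\kappa(\beta/2)+\log_2d-9 .
\]
So for large $n$, the cost of the dimension cannot be spread over the context once $r^2\ge\log n$.

\paragraph{Scope.}
These results concern bit counts. The constructions use infinite-dimensional feature maps and an unlimited seed, and we have not implemented them. As in~\cite{qjl}, the guarantees hold for queries and keys that do not depend on the seed. The lower bounds apply to fixed-length codes, and not to codes whose length is bounded only in expectation. They also do not force a noticeable bias in practice. For every fixed $r$, Theorem~\ref{thm:shared} and Lemma~\ref{lem:distortion} give bias $1/\mathrm{poly}(n)$ and distortion $1\pm\varepsilon$ with $O(\varepsilon^{-2}\log n)$ bits per key.

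\end{document}
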